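# Reducing Order-Preserving Submatrices to Biclustering with One Bit per Entry: A Tight Factor and Two Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix the column order of a real $m\times n$ matrix $A$. A *mask* of $A$ is a 0–1 matrix of the same size whose all-ones submatrices are order preserving in $A$. We ask how well a single mask can represent all the order-preserving submatrices of $A$, with no restriction on $m$. A mask computable in $O(mn)$ time multiplies the number of columns that must be deleted by at most 3, simultaneously for every set of rows. No smaller constant is possible, even in expectation for random masks. For sets of rows that increase on $\delta n$ common columns, with $\delta$ fixed, a deterministic mask can guarantee $\max(3\delta-2,0)n+o(n)$ columns and no more. Randomization moves the threshold from $2/3$ to $1/2$. The best guarantee in expectation is $\Theta(n)$ for $\delta>1/2$, is $\Theta(\log n)$ for $\delta=1/2$, and tends to $1+2\delta^2/(1-2\delta)$ for $\delta<1/2$. As an application, minimizing the number of deleted columns under a hard budget on deleted rows has an $O(m^{1/4+\varepsilon})$-approximation.

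## 1. INTRODUCTION

A central task in the analysis of expression data is to find a set of genes that behave alike under a set of conditions. Ben-Dor et al. [2003] model such a pattern as an *order-preserving submatrix* (OPSM), that is, a set of rows that all increase along a common sequence of columns. Another approach first turns the data into a 0–1 matrix and then looks for submatrices of 1s [Prelić et al. 2006]. Following Hochbaum and Levin [2013], we call the second problem *biclustering*.

Hochbaum and Levin gave a 3-approximation for MinOPSM, the problem of deleting rows and columns, with as few entries as possible, so as to leave an OPSM. They observed that it suffices to try $m$ column orders, one for each row, and so we fix the order. Their Lemma 4.1 relates the two models for *almost-order-preserving* matrices, in which only neighboring entries can be out of order. It writes a 1 wherever an entry is smaller than its right neighbor. This fails for general matrices: in the row $(3,4,1,2)$ it marks both 3 and 1.

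We ask whether *every* matrix can be turned into a biclustering instance on the same rows and columns, and at what price.

Let $A$ be a real $m\times n$ matrix. For a nonempty set $S$ of rows, let $\ell(S)$ be the largest size of a set of columns on which all rows of $S$ strictly increase. A **mask** of $A$ is an $m\times n$ 0–1 matrix such that, in each row of $A$, the entries marked by 1 strictly increase. Let $b(S)$ be the number of columns marked in all rows of $S$. Clearly $b(S)\le\ell(S)$. We want one mask for which $b(S)$ is close to $\ell(S)$ for all $S$.

The covering formulation of MinOPSM gives no reason to expect such a mask. Suppose each row could forbid an arbitrary single pair of columns, and take one row per pair. A mask drops a member of each pair, so some column has its partner dropped in at least $(n-1)/2$ rows. For those rows the mask loses at least $(n-1)/2$ columns where deleting one would do.

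For conflicts that come from an order, we show that the price is exactly 3. There is a mask with $n-b(S)\le 3(n-\ell(S))$ for all $S$, and even a random mask cannot improve the constant.

This bound is vacuous when $\ell(S)\le 2n/3$. To describe that range, let $g_{\rm det}(n,t)$ be the largest $g$ such that every matrix with $n$ columns has a mask with $b(S)\ge g$ whenever $\ell(S)\ge t$. Define $g_{\rm ran}(n,t)$ as the analogous supremum, with a distribution over masks and the requirement $\mathbb E\,b(S)\ge g$. Table I lists our results. The main one is that a random mask retains a constant fraction of the columns of every pattern that spans a fixed fraction $\delta>1/2$ of them, and that no such guarantee is possible for $\delta\le1/2$.

**Table I.** Columns guaranteed when $\ell(S)\ge\delta n$, for fixed $\delta\in(0,1)$ and $n\to\infty$.

| Range | $g_{\rm det}(n,\delta n)$ | $g_{\rm ran}(n,\delta n)$ |
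|---|---|---|
| $\delta>2/3$ | $(3\delta-2)n+o(n)$ | $\Theta(n)$ |
| $1/2<\delta\le 2/3$ | $o(n)$ | $\Theta(n)$ |
| $\delta=1/2$ | $o(n)$ | $\Theta(\log n)$ |
| $\delta<1/2$ | $o(n)$ | $1+\frac{2\delta^2}{1-2\delta}+o(1)$ |

Our masks treat each row separately, using shared random choices where needed. The impossibility results use a matrix with $n!$ rows. They hold for masks that depend on the whole matrix, and they need no complexity assumption.

The deterministic mask also has an algorithmic use. The problem OPSM2 of Hochbaum and Levin is to minimize the number of deleted columns when at most $k$ rows may be deleted. Their algorithm may delete $3k$ rows. We obtain an $O(m^{1/4+\varepsilon})$-approximation that respects the budget, and we know of no earlier nontrivial guarantee that does so.

The closest work on a single sequence concerns its distance to monotonicity. Removing adjacent out-of-order pairs is an old sorting device [Cook and Kim 1980], and the same adjacency principle underlies Lemma 2.2 of Hochbaum and Levin. Ergün et al. [2000] tested monotonicity by binary search and by majorities in intervals. Ailon et al. [2007] and Gopalan et al. [2007] used such majorities to estimate the distance. Buchin et al. [2020] bounded the damage that failed points cause in a spanner by a "shadow" that depends only on the failed set. Our factor-3 upper bound is a short combination of these ideas. To our knowledge the question of one mask for all sets of rows is new, as are the lower bounds and the results on random masks.

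*Article Outline.* Section 2 gives the deterministic mask and its application. Section 3 proves that this mask is asymptotically optimal. Section 4 constructs the random mask for $\delta>1/2$, and Section 5 treats $\delta\le1/2$. Section 6 concludes.

## 2. A LINEAR-TIME MASK THAT LOSES A FACTOR OF 3

We write $[j,k]=\{j,\dots,k\}$ and $[n]=[1,n]$. The *density* of a set $X$ in an interval $I$ is $|X\cap I|/|I|$.

### 2.1. The Algorithm

Scan each row from left to right with an initially empty stack of columns. On reading column $k$, check whether the stack has a top column $j$ whose entry is at least the entry of $k$. If so, pop $j$, discard $k$, and call $(j,k)$ a *pair*. Otherwise push $k$. At the end, mark the columns on the stack.

The entries on the stack always increase strictly, so the result is a mask. The total time is $O(mn)$.

### 2.2. The Approximation Factor

We use the discrete form of the one-sided maximal inequality of F. Riesz.

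**LEMMA 2.1.** *Let $X\subseteq[n]$ and $0<\lambda\le1$. At most $|X|/\lambda$ columns are left endpoints of intervals in which $X$ has density at least $\lambda$. The same holds for right endpoints.*

PROOF. Take the first such column and a corresponding interval. Then take the first such column beyond that interval, and continue. The chosen intervals are disjoint and cover all the columns in question. Their total length is at most $|X|/\lambda$. ∎

**THEOREM 2.2.** *The mask of Section 2.1 satisfies $n-b(S)\le3(n-\ell(S))$ for every nonempty set $S$ of rows.*

PROOF. Let $D$ be a set of $n-\ell(S)$ columns outside which all rows of $S$ increase. In a row of $S$, every pair meets $D$.

Consider a pair $(j,k)$ in such a row. All columns strictly between $j$ and $k$ were removed while $j$ stayed on the stack, so they are paired with one another. Thus $[j,k]$ is a disjoint union of pairs, and $D$ has density at least $1/2$ in it.

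Every column unmarked in some row of $S$ therefore belongs to one of the two sets counted in Lemma 2.1 with $X=D$ and $\lambda=1/2$. These sets do not depend on the row. Each contains $D$ and has size at most $2|D|$, so their union has size at most $3|D|$. ∎

### 2.3. A Hard Budget on the Rows

In Minimum $k$-Union (M$k$U) we are given $m$ sets and must choose a prescribed number $p\ge1$ of them with the smallest union. Chlamtáč et al. [2017, Theorem 1.6] give a polynomial-time $O(m^{1/4+\varepsilon})$-approximation for every fixed $\varepsilon>0$.

**PROPOSITION 2.3.** *Consider OPSM2 with a budget $k<m$, where the column order is either fixed or free.*

*(i) An $\alpha(m)$-approximation for M$k$U gives a $3\alpha(m)$-approximation for OPSM2. In particular, OPSM2 has a polynomial-time $O(m^{1/4+\varepsilon})$-approximation for every fixed $\varepsilon>0$.*

*(ii) An $\alpha$-approximation for OPSM2 with at most $2m$ rows gives an $\alpha$-approximation for M$k$U with $m$ sets.*

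PROOF. (i) Associate with each row its set of unmarked columns. The union of these sets over $S$ has size $n-b(S)$. Apply the M$k$U algorithm with $p=m-k$, keep the chosen rows, and delete the union. Theorem 2.2 gives the ratio. If the order is free, repeat this after sorting the columns by each row in turn, breaking ties arbitrarily. An optimal submatrix is increasing in the order given by any of its rows.

(ii) Number the elements $1,2,\dots$, and give element $e$ the columns $2e-1$ and $2e$. The row of a set has entries $(2e,2e-1)$ there if the set contains $e$, and $(2e-1,2e)$ otherwise. Let $k=m-p$ and add $k+1$ increasing rows.

A feasible solution keeps an increasing row, which fixes the order, and at least $p$ rows of sets. For a given choice of rows, it is necessary and sufficient to delete one column for each element in the union of their sets. ∎

## 3. THE FACTOR 3 AND THE THRESHOLD 2/3 ARE OPTIMAL

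### 3.1. Cores

Let $U_n$ be the matrix whose rows are all the permutations of $[n]$, and fix a mask of it. For $T\subseteq[n]$, let $S_T$ be the set of rows that increase on $T$. Let $\operatorname{core}(T)$ be the set of columns marked in all rows of $S_T$. Then
$$\ell(S_T)\ge|T|,\qquad b(S_T)=|\operatorname{core}(T)|,$$
and $T\subseteq T'$ implies $\operatorname{core}(T)\subseteq\operatorname{core}(T')$. All our impossibility results rest on the following lemma.

**LEMMA 3.1.** *Suppose that $j<k$, $j\in\operatorname{core}(T)$ and $k\in\operatorname{core}(T')$. Then $j,k\in T\cup T'$. Moreover, $k\in T$, or $j\in T'$, or $T\cap T'$ contains a column strictly between $j$ and $k$.*

PROOF. Draw an arc $x\to y$ whenever $x<y$ and both lie in $T$ or both lie in $T'$. Suppose there is no path from $j$ to $k$. Then the graph stays acyclic when we add the arc $k\to j$. A topological order gives a row in $S_T\cap S_{T'}$ whose entry at $k$ is smaller than its entry at $j$. Both entries are marked, a contradiction.

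So a path exists, and $j,k\in T\cup T'$. If $j\notin T'$ and $k\notin T$, the path starts with an arc of $T$ and ends with a different arc of $T'$. It changes type at an interior vertex, which lies in $T\cap T'$. ∎

Taking $T'=T$ shows that
$$\operatorname{core}(T)\subseteq T\quad\text{whenever }|\operatorname{core}(T)|\ge2.\tag{1}$$

### 3.2. The Cost of Deleting an Interval

For intervals $I\subseteq J$, define the *zone* $Z(I)$ as the largest interval with $I\subseteq Z(I)\subseteq J$ such that $Z(I)\setminus I$ is disjoint from $\operatorname{core}([n]\setminus I)$.

**LEMMA 3.2.** *Let $0<\varepsilon<1$, and let $J$ be an interval of length $N\ge256/\varepsilon^2$. For every distribution over masks of $U_n$, some interval $I\subseteq J$ satisfies*
$$\mathbb E|Z(I)|\ge(3-\varepsilon)|I|+\varepsilon^2N/128.$$

PROOF. Put $L=\lfloor\varepsilon N/16\rfloor$, so that $L\ge\varepsilon N/32\ge8/\varepsilon$. Let $\mathcal I$ be the family of nonempty subintervals of $J$ of length at most $L$.

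Fix a mask, and let $I,I'\in\mathcal I$ be such that $I'$ begins immediately after $I$. By Lemma 3.1, we cannot have both a column of $I$ in $\operatorname{core}([n]\setminus I')$ and a column of $I'$ in $\operatorname{core}([n]\setminus I)$. Hence $I'\subseteq Z(I)$ or $I\subseteq Z(I')$.

Charge $(I,I')$ to $(I,\max I')$ in the first case and to $(I',\min I)$ otherwise. Each charge consists of an interval and a column of its zone outside it, and it determines $(I,I')$. There are at least $(N-2L)L^2$ choices of $(I,I')$, so
$$\sum_{I\in\mathcal I}|Z(I)\setminus I|\ge(1-\varepsilon/8)NL^2.$$
Also $\sum_{I\in\mathcal I}|I|\le NL(L+1)/2\le(1+\varepsilon/8)NL^2/2$. Therefore
$$\sum_{I\in\mathcal I}\bigl(|Z(I)|-(3-\varepsilon)|I|\bigr)\ge NL^2\Bigl[1-\tfrac\varepsilon8-\bigl(1-\tfrac\varepsilon2\bigr)\bigl(1+\tfrac\varepsilon8\bigr)\Bigr]\ge\frac{\varepsilon NL^2}{4}.$$
Take expectations. Since $|\mathcal I|\le NL$, some term has expectation at least $\varepsilon L/4\ge\varepsilon^2N/128$. ∎

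**THEOREM 3.3.** *Let $0<\varepsilon<1$ and $n\ge256/\varepsilon^2$. For every distribution over masks of $U_n$, there is a set $S$ of rows with $\mathbb E[n-b(S)]>(3-\varepsilon)(n-\ell(S))$.*

PROOF. Apply Lemma 3.2 with $J=[n]$, and take $T=[n]\setminus I$ and $S=S_T$. By (1), at most one column of $Z(I)$ lies in $\operatorname{core}(T)$. Hence $\mathbb E[n-b(S)]\ge(3-\varepsilon)|I|+2-1$, whereas $n-\ell(S)\le|I|$. ∎

### 3.3. The Deterministic Threshold

When the mask is deterministic, the zones are known in advance and can be packed without overlap.

**THEOREM 3.4.** *For fixed $\delta\in(0,1)$, we have $g_{\rm det}(n,\delta n)=\max(3\delta-2,0)\,n+o(n)$.*

PROOF. The lower bound follows from Theorem 2.2. For the upper bound, fix a mask of $U_n$ and $0<\varepsilon<1$. Put
$$N=\min\{n,\lfloor(3-\varepsilon)(1-\delta)n\rfloor\}.$$
Begin with the single *free* interval $[N]$. In each round, apply Lemma 3.2 to every free interval of length at least $256/\varepsilon^2$ and remove the resulting zone. This splits that interval into at most two free intervals. After $r$ rounds, the long free intervals have total length at most $(1-\varepsilon^2/128)^rn$. The short ones have total length at most $2^r\cdot256/\varepsilon^2$.

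The zones are disjoint, so the selected intervals $I$ have total length at most $N/(3-\varepsilon)\le(1-\delta)n$. Let $T$ be the complement of their union. Then $|T|\ge\delta n$. By monotonicity and (1), $\operatorname{core}(T)$ avoids every zone unless it is a single column. Consequently
$$b(S_T)\le1+n-N+(1-\varepsilon^2/128)^rn+2^r\cdot256/\varepsilon^2.$$
Divide by $n$ and let $n\to\infty$, then $r\to\infty$, then $\varepsilon\to0$. ∎

## 4. A RANDOM MASK FOR EVERY STRICT MAJORITY

### 4.1. The Algorithm

Replace the entries of each row by their ranks, giving the smaller rank to the later column in a tie. This does not change the sets on which the row strictly increases.

A *block* is an interval $[c2^h+1,(c+1)2^h]\subseteq[n]$ with integers $c,h\ge0$. Give every block $W$ an independent exponential random variable, its *clock*, with rate $|W|^2$. For $j<k$, the *witness* $W(j,k)$ is the block contained in $[j,k]$ whose clock is smallest. All rows use the same clocks.

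For a row $(a_1,\dots,a_n)$, let $\operatorname{med}W$ be the $\lceil|W|/2\rceil$-th smallest of its entries on $W$. Mark column $j$ if
$$a_j\le\operatorname{med}W(j,k)\ \text{ for all }k>j,\qquad a_j\ge\operatorname{med}W(k,j)\ \text{ for all }k<j.$$
If $j<k$ are both marked, then $a_j\le\operatorname{med}W(j,k)\le a_k$. The entries are distinct, so this defines a mask.

Only the order of the clocks matters. It can be generated by drawing blocks without replacement, with probabilities proportional to their rates. The algorithm therefore runs in polynomial time.

### 4.2. The Number of Retained Columns

Fix $S$ with $\ell(S)>n/2$, and a set $T$ of $\ell(S)$ columns on which the rows of $S$ increase. Let $G$ be the set of columns $j$ such that $T$ has density greater than $1/2$ in every block containing $j$. Singletons are blocks, so $G\subseteq T$. The maximal blocks in which $T$ has density at most $1/2$ are disjoint, and their total length is at most $2(n-|T|)$. Thus
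$$|G|\ge2\ell(S)-n.\tag{2}$$

For $j\in G$, let $F_j^+$ be the event that $W(j,k)$ meets $G$ for all $k>j$. Let $F_j^-$ be the event that $W(k,j)$ meets $G$ for all $k<j$.

**LEMMA 4.1.** *If $F_j^+$ and $F_j^-$ occur, then $j$ is marked in every row of $S$. Moreover, $\Pr(F_j^+\cap F_j^-)\ge\Pr(F_j^+)\Pr(F_j^-)$.*

PROOF. If $W(j,k)$ meets $G$, more than half of its columns lie in $T$. In a row of $S$ their entries are at least $a_j$, and hence so is the median. Similarly, if $W(k,j)$ meets $G$, its median is at most $a_j$.

The only block contained in both $[1,j]$ and $[j,n]$ is $\{j\}$. Given its clock, the two events are independent. Lowering that clock can only replace witnesses by $\{j\}$, which meets $G$. Both conditional probabilities are therefore nonincreasing functions of that clock, and such functions have nonnegative covariance. ∎

The next lemma shows that the loss does not accumulate over the $\log_2 n$ block sizes. Its proof uses the classical independence of records to reduce the problem to a discrete Marcinkiewicz integral (see Stein [1970, Chapter I] for the continuous one), which we then estimate directly.

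**LEMMA 4.2.** *We have $\sum_{j\in G}-\ln\Pr(F_j^+)\le256\,|G|\ln(n/|G|)$, and the same bound holds for $F_j^-$.*

PROOF. Call a block *empty* if it misses $G$. Fix $j\in G$. Let $r_k$ be the total rate of the blocks contained in $[j,k]$. For $k>j$, let $e_k$ be the total rate of those among them that are empty and end at $k$. Let $H_k$ be the event that $W(j,k)$ is empty and ends at $k$. Then $\Pr(H_k)=e_k/r_k$.

An empty witness $W=W(j,k)$ also equals $W(j,\max W)$. Hence $F_j^+$ occurs exactly when no $H_k$ occurs.

The events $H_k$ are independent. Indeed, $H_{j+1},\dots,H_{k-1}$ are determined by the order of the clocks of the blocks in $[j,k-1]$. The event $H_k$ depends only on the minimum value of those clocks and on new clocks. For independent exponential variables, the order is independent of the minimum value. Since $r_k-e_k\ge r_{k-1}$, we obtain
$$-\ln\Pr(F_j^+)=\sum_{k>j}\ln\Bigl(1+\frac{e_k}{r_k-e_k}\Bigr)\le\sum_{k>j}\frac{e_k}{r_{k-1}}.$$

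Let $s$ be the largest size of a block in $[j,k-1]$. Any $4s-1$ consecutive columns contain a block of size $2s$, so $k-j\le4s-2$. Hence $r_{k-1}\ge s^2\ge(k-j+1)^2/16$, and
$$-\ln\Pr(F_j^+)\le16\sum_{\substack{W\text{ empty}\\ \min W>j}}\frac{|W|^2}{(\max W-j+1)^2}.\tag{3}$$

For $y>\min G$, let $d(y)$ be the length of the shortest interval that ends at $y$ and meets $G$. Spread the rate of each block $W$ in (3) evenly over its last $\lceil|W|/2\rceil$ columns. Such a column $y$ receives at most $2|W|$ from $W$, and $|W|<2d(y)$ because $W$ is empty. The blocks containing $y$ have distinct sizes that are powers of two, so $y$ receives at most $8d(y)$ in total. Since $y\le\max W$, it follows that
$$-\ln\Pr(F_j^+)\le128\sum_{y>j,\ y\notin G}\frac{d(y)}{(y-j+1)^2}.\tag{4}$$

Let $M(y)$ be the largest density of $G$ in an interval ending at $y$. If $j$ is the $i$-th nearest column of $G$ to the left of $y$, then $y-j+1\ge\max\{d(y),i/M(y)\}$. Therefore
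$$\sum_{j\in G,\ j<y}\frac{d(y)}{(y-j+1)^2}\le\int_0^\infty\frac{d(y)\,dx}{\max\{d(y),x/M(y)\}^2}=2M(y).\tag{5}$$

Finally, Lemma 2.1 gives
$$\sum_{y\in[n]}M(y)\le\int_0^1\min\{n,|G|/\lambda\}\,d\lambda=|G|+|G|\ln(n/|G|).$$
Since $M=1$ on $G$, the sum over $y\notin G$ is at most $|G|\ln(n/|G|)$. Summing (4) over $j\in G$ and applying (5) proves the bound. The argument for $F_j^-$ interchanges left and right. ∎

**THEOREM 4.3.** *For every matrix and every nonempty set $S$ of rows with $\ell(S)>n/2$, the mask of Section 4.1 satisfies*
$$\mathbb E\,b(S)\ge n\Bigl(\frac{2\ell(S)}n-1\Bigr)^{513}.$$

PROOF. By Lemmas 4.1 and 4.2, the average over $j\in G$ of $-\ln\Pr(F_j^+\cap F_j^-)$ is at most $512\ln(n/|G|)$. Jensen's inequality gives $\mathbb E\,b(S)\ge|G|(|G|/n)^{512}$. Now apply (2). ∎

We have not tried to optimize the exponent.

## 5. RANDOM MASKS AT AND BELOW ONE HALF

### 5.1. The Core of a Random Set

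The proof of the following lemma uses a random partition in the manner of set-pair inequalities [Tuza 1987].

**LEMMA 5.1.** *Fix a mask of $U_n$, and let $T$ contain each column independently with probability $p$. If $0<p<1/2$, then*
$$\mathbb E|\operatorname{core}(T)|\le1+\frac{2p^2}{1-2p}.$$
*If $p=1/2$, then $\mathbb E|\operatorname{core}(T)|\le\log_2n+4$.*

PROOF. We first bound the part of the core outside $T$, which by (1) has at most one column. Let $V$ be the set of columns that lie in $\operatorname{core}(T')\setminus T'$ for some $T'$. If $j\in\operatorname{core}(T)\setminus T$, the first assertion of Lemma 3.1 shows that every other column of $V$ lies in $T$. So $T$ misses exactly one column of $V$. For $p\le1/2$ this gives
$$\mathbb E|\operatorname{core}(T)\setminus T|\le|V|\,p^{|V|-1}(1-p)\le1-p.\tag{6}$$

For the part inside $T$, define
$$\mathcal L_j=\{T'\cap[1,j-1]:j\in\operatorname{core}(T')\},\qquad\mathcal R_j=\{T'\cap[j+1,n]:j\in\operatorname{core}(T')\}.$$
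Let $\pi_j=\Pr(T\cap[1,j-1]\in\mathcal L_j)\cdot\Pr(T\cap[j+1,n]\in\mathcal R_j)$. By independence,
$$\mathbb E|\operatorname{core}(T)\cap T|\le p\sum_j\pi_j.\tag{7}$$

Place each column independently in $X$, $Y$ or $Q$, with probabilities $p$, $p$ and $1-2p$. Call $j$ *active* if $Y\cap[1,j-1]\in\mathcal L_j$ and $X\cap[j+1,n]\in\mathcal R_j$. This event has probability $\pi_j$ and is independent of the class of $j$.

Suppose that $j<k$ are both active. Then $j$ lies in the core of a set that agrees with $X$ to the right of $j$, and $k$ lies in the core of a set that agrees with $Y$ to the left of $k$. Since $X$ and $Y$ are disjoint, Lemma 3.1 gives $k\in X$ or $j\in Y$.

In particular, $Q$ contains at most one active column, so $(1-2p)\sum_j\pi_j\le1$. For $p<1/2$, inequalities (6) and (7) now give
$$\mathbb E|\operatorname{core}(T)|\le1-p+\frac p{1-2p}=1+\frac{2p^2}{1-2p}.$$

Now let $p=1/2$. The right side of (7) equals $\mathbb EK$, where $K$ is the number of active columns in $X$. Say that $k>j$ is *forced for $j$* if every member of $\mathcal R_j$ that agrees with $X$ on $[j+1,k-1]$ contains $k$. If $j$ is active, all columns forced for $j$ lie in $X$. If also $j\in X$, then every active $k>j$ is forced for $j$. This follows from the same application of Lemma 3.1, now with $j\notin Y$.

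Hence $K\ge s+1$ implies that, for some $j$, at least $s$ columns are forced for $j$ and the first $s$ of them lie in $X$. Whether $k$ is forced is determined by the classes of the columns before $k$. Revealing $X$ from left to right therefore bounds the probability of this event by $2^{-s}$ for each $j$. Thus
$$\mathbb EK\le\sum_{s\ge0}\min\{1,n2^{-s}\}\le\log_2n+3.$$
Adding (6) completes the proof. ∎

### 5.2. Search Tree Masks

The matching constructions adapt the binary search test of Ergün et al. [2000]. Take $q=2^L-1$ disjoint intervals, called *cells*, and choose one column uniformly and independently from each. Arrange the chosen columns in a perfect binary search tree by position.

In each row, mark a chosen column if its entry is larger than those of its ancestors on the left and smaller than those of its ancestors on the right. Mark nothing else. Comparing two marked columns with their lowest common ancestor shows that this is a mask.

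**LEMMA 5.2.** *Suppose that the rows of $S$ increase on $T$, and that $T$ has densities $\rho_1,\dots,\rho_q$ in the cells. For every $\rho\in[0,1]$, the search tree mask satisfies*
$$\mathbb E\,b(S)\ge1+\sum_{d=1}^{L-1}2^d\rho^{d+1}-q\sum_{u=1}^q|\rho_u-\rho|.$$

PROOF. The root is always marked. A node of depth $d\ge1$ is marked in all rows of $S$ if it and its ancestors lie in $T$. The probability of this is a product of the densities of $d+1$ distinct cells. That product differs from $\rho^{d+1}$ by at most $\sum_u|\rho_u-\rho|$. ∎

### 5.3. The Randomized Threshold

**THEOREM 5.3.** *Fix $\delta\in(0,1)$.*

*(i) If $\delta<1/2$, then $g_{\rm ran}(n,\delta n)\to1+2\delta^2/(1-2\delta)$ as $n\to\infty$.*

*(ii) $g_{\rm ran}(n,n/2)=\Theta(\log n)$.*

*(iii) If $\delta>1/2$, then $(2\delta-1)^{513}\,n\le g_{\rm ran}(n,\delta n)\le(2\delta-1)n+O(\log n)$.*

PROOF. *Upper bounds.* Suppose a random mask of $U_n$ guarantees $\mathbb E\,b(S)\ge g$ whenever $\ell(S)\ge t$. Choose $T$ as in Lemma 5.1, independently of the mask. Then
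$$g\cdot\Pr(|T|\ge t)\le\mathbb E|\operatorname{core}(T)|.$$
For (i), take $\delta<p<1/2$, so that $\Pr(|T|\ge\delta n)\to1$, and then let $p$ decrease to $\delta$. For (ii), take $p=1/2$. Since $\Pr(|T|\ge n/2)\ge1/2$, we get $g_{\rm ran}(n,n/2)\le2\log_2n+8$.

For (iii), let $t=\lceil\delta n\rceil$ and $n'=2(n-t)$. Append the entries $n'+1,\dots,n$ to every row of $U_{n'}$. Rows that increase on $n'/2$ of the first $n'$ columns increase on $t$ columns in all. A mask of this matrix restricts to a mask of $U_{n'}$, so
$$g_{\rm ran}(n,t)\le2t-n+g_{\rm ran}(n',n'/2).$$

*Lower bounds.* The lower bound in (iii) is Theorem 4.3. For the other two, let the rows of $S$ increase on a set $T$ with $|T|\ge\delta n$. The distributions below do not depend on $S$ or $T$.

For (i), fix integers $L\ge2$ and $R\ge1$, and put $q=2^L-1$. Divide the first $q^R\lfloor n/q^R\rfloor$ columns into $q$ equal intervals, and repeat this recursively to depth $R$. Choose a depth $h\in\{0,\dots,R-1\}$ uniformly, and then an interval of that depth uniformly. Use the search tree mask whose cells are the children of this interval.

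Let $\rho$ be the density of $T$ in the chosen interval, so that $\mathbb E\rho\ge\delta-o(1)$. The densities along a random branch of the subdivision form a martingale in $[0,1]$. Its expected squared increments sum to at most 1, and so the Cauchy–Schwarz inequality gives $\mathbb E\sum_u|\rho_u-\rho|\le q/\sqrt R$. By Lemma 5.2 and convexity,
$$\mathbb E\,b(S)\ge1+\sum_{d=1}^{L-1}2^d\delta^{d+1}-\frac{q^2}{\sqrt R}-o(1).$$
Let $n\to\infty$, then $R\to\infty$, then $L\to\infty$. The right side tends to $1+2\delta^2/(1-2\delta)$.

For (ii), divide the columns into cells of length $w=\lfloor\sqrt n\rfloor$, ignoring a remainder of fewer than $w$ columns. Use each of the following two masks with probability $1/2$.

- Choose a cell uniformly, apply the mask of Section 4 inside it, and mark nothing outside it.
- Put $L=\lfloor(\log_2n)/5000\rfloor$, choose $q=2^L-1$ distinct cells uniformly, and use the search tree mask.

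Let $\rho$ be the density of $T$ in a uniformly random cell, and let $\eta=\mathbb E\max(2\rho-1,0)$. For large $n$ we have $\mathbb E\rho\ge1/2-n^{-1/2}$.

If $\eta\ge n^{-1/2000}$, Theorem 4.3 and convexity show that the first mask has $\mathbb E\,b(S)\ge w\eta^{513}=\Omega(n^{1/5})$.

Otherwise $\mathbb E|\rho-1/2|\le\eta+n^{-1/2}\le2n^{-1/2000}$. Applying Lemma 5.2 with reference density $1/2$, we find that the second mask has
$$\mathbb E\,b(S)\ge\frac{L+1}2-2q^2n^{-1/2000}=\frac{L+1}2-o(1).$$
In both cases the mixture has $\mathbb E\,b(S)=\Omega(\log n)$. ∎

## 6. CONCLUSIONS

For a fixed column order, one bit per entry represents all the order-preserving submatrices of a matrix within a factor of 3 in the number of deleted columns. This factor is the best possible for masks. Because the guarantee holds for each set of rows separately, it is preserved under any constraint on the rows, such as the hard budget of Section 2.3. It does not by itself improve the ratio for unconstrained MinOPSM. A pattern that spans a fixed fraction $\delta$ of the columns is guaranteed a linear number of columns by a deterministic mask exactly when $\delta>2/3$, and in expectation by a random mask exactly when $\delta>1/2$.

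Theorem 5.3 shows that the guaranteed fraction vanishes polynomially in $2\delta-1$ as $\delta$ decreases to $1/2$, but it does not determine the exponent. We also do not know whether the two thresholds persist when $m$ is polynomial in $n$ and the mask may depend on the whole matrix.

## REFERENCES

AILON, N., CHAZELLE, B., COMANDUR, S., AND LIU, D. 2007. Estimating the distance to a monotone function. *Random Struct. Algor. 31*, 3.

BEN-DOR, A., CHOR, B., KARP, R., AND YAKHINI, Z. 2003. Discovering local structure in gene expression data: The order-preserving submatrix problem. *J. Comput. Biol. 10*, 3–4.

BUCHIN, K., HAR-PELED, S., AND OLÁH, D. 2020. A spanner for the day after. arXiv:1811.06898.

CHLAMTÁČ, E., DINITZ, M., AND MAKARYCHEV, Y. 2017. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *Proceedings of SODA*. arXiv:1611.07866.

COOK, C. R. AND KIM, D. J. 1980. Best sorting algorithm for nearly sorted lists. *Comm. ACM 23*, 11.

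ERGÜN, F., KANNAN, S., KUMAR, S. R., RUBINFELD, R., AND VISWANATHAN, M. 2000. Spot-checkers. *J. Comput. Syst. Sci. 60*, 3.

GOPALAN, P., JAYRAM, T. S., KRAUTHGAMER, R., AND KUMAR, R. 2007. Estimating the sortedness of a data stream. In *Proceedings of SODA*.

HOCHBAUM, D. S. AND LEVIN, A. 2013. Approximation algorithms for a minimization variant of the order-preserving submatrices and for biclustering problems. *ACM Trans. Algor. 9*, 2, Article 19.

PRELIĆ, A., ET AL. 2006. A systematic comparison and evaluation of biclustering methods for gene expression data. *Bioinformatics 22*, 9.

STEIN, E. M. 1970. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press.

TUZA, Z. 1987. Inequalities for two set systems with prescribed intersections. *Graphs Combin. 3*.
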